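\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[capitalize]{cleveref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\crefname{problem}{Problem}{Problems}

\newcommand{\E}{\mathbb{E}}
\newcommand{\SO}{\mathcal{SO}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\sk}{skew}

\title{A short proof of exact recovery for non-convex point-set registration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust point-set registration asks for the rotation relating two point clouds when some of the
correspondences are wrong. Orozco Bohorquez, Khoo and Ying proved that the gradient flow of the
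least unsquared deviation on the special orthogonal group reaches the true rotation in finite time,
for any fraction of random outliers below one and a large enough sample. We give a short,
self-contained proof of this theorem. Convexity lets us replace the discontinuous gradient of each
outlier term by a difference quotient. After that, one application of Bernstein's inequality and one
union bound handle inliers and outliers together. The proof gives explicit constants and a larger
basin of attraction. We also correct a factor of two in the stated convergence time.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the recovery of a rotation $R_0\in\SO(d)$ from $N$ pairs of points, most of
which may carry no information about it. Let $d,N\geq2$, and fix an unknown set
$\cC\subsetneq\{1,\dots,N\}$ of corrupted indices. The pairs $(x_i,y_i)$ are independent, each $x_i$
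is uniform on the unit sphere $\mathbb{S}^{d-1}$, and
\begin{equation}\label{eq:model}
\begin{cases}
y_i=R_0x_i, & i\notin\cC,\\
y_i\text{ is uniform on }\mathbb{S}^{d-1}\text{ and independent of }x_i, & i\in\cC.
\end{cases}
\end{equation}
We write $p:=|\cC|/N<1$ for the corruption level. The fit of a matrix $A\in\mathbb{R}^{d\times d}$
to the data is measured by the least unsquared deviation (LUD)
\begin{equation}
L(A):=\frac1N\sum_{i=1}^N\|Ax_i-y_i\|_2 .
\end{equation}
\begin{problem}\label{prob:LUD}
Minimize $L(R)$ over $R\in\SO(d)$.
\end{problem}
The cost is convex but not smooth, and the domain is not convex.

\subsection{Previous approaches}

Wang and Singer \cite{WS} analyzed a convex relaxation of the LUD for the synchronization of
rotations. For the model \eqref{eq:model}, Orozco Bohorquez, Khoo and Ying \cite{OKY} showed that
relaxing the domain of \cref{prob:LUD} to a convex set fails once $p$ exceeds a threshold near
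$0.6$. Their main result \cite[Theorem~1.3]{OKY}, which is our subject, is that the gradient flow on
$\SO(d)$ itself succeeds for every $p<1$. Later work on robust registration includes a symmetrized
relaxation \cite{AKD}, subgradient descent on unit quaternions \cite{PTV}, and inlier detection from
Gram matrices \cite{WKW}. Those results concern other methods, and we know of no second proof of the
theorem.

The proof in \cite{OKY} follows the largest rotation angle along the flow, by differentiating the
matrix logarithm and its singular values. The inliers are controlled by concentration on the sphere
and Talagrand's comparison inequality. Most of the work goes into the outliers, because the unit
vector $(Rx_i-y_i)/\|Rx_i-y_i\|_2$ is discontinuous in $R$. For each point of a net of $\SO(d)$, the
authors count the outliers with small residual using a small-ball estimate, bound the variation of
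the other terms, and bound the sum at the net point by computing moments in spherical coordinates.

Uniform convergence of subgradients has also been studied in general. It is classical that
difference quotients transfer information from the values of a convex function to its subgradients
\cite[Sections~23--24]{Roc}. Davis and Drusvyatskiy \cite{DD} pass from values to subgradients of
empirical risks, with rates typically of order $N^{-1/4}$. Ruan \cite{Ruan} obtains rates of order
$N^{-1/2}$, up to logarithms, for convex-composite losses using chaining and Vapnik--Chervonenkis
theory.

\subsection{Our contributions}

We keep two ideas from \cite{OKY}: the largest angle as a Lyapunov function, and a pointwise
inequality for the inliers \cite[Lemma~5.3]{OKY}. (The largest principal angle plays a similar role
in robust subspace recovery \cite{MZL}.) No result of \cite{OKY} is assumed. The proof is simplified
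in three places.
\begin{itemize}
\item We apply the classical difference quotient bound to each outlier, with step $1/N$, before
  any probability is used. The quotient is bounded independently of the step, and it is Lipschitz
  in $R$ for every sample. Its Lipschitz constant is of order $N$, which costs only a logarithm in a
  union bound. Small residuals therefore need no separate treatment.
\item The inlier and outlier terms are all bounded by $1$ and have second moment at most $2/d$. So
  the scalar Bernstein inequality, applied once, replaces Talagrand's inequality, concentration on
  the sphere and all spherical integrals.
\item We differentiate the largest angle through its variational definition, as in the envelope
  argument of Danskin \cite{Dan}. No derivative of the matrix logarithm or of a singular value
  decomposition is needed.
\end{itemize}

\subsection{Summary of results}

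Let $\partial L$ be the subdifferential of $L$ on $\mathbb{R}^{d\times d}$, and let
$\sk(A):=(A-A^\top)/2$. The Riemannian gradient flow studied in \cite{OKY} is
\begin{equation}\label{eq:flow}
\frac{dR}{dt}\in-R\,\sk\big(R^\top\partial L(R)\big),\qquad R(0)\in\SO(d).
\end{equation}

\begin{theorem}[Finite-time recovery for \cref{prob:LUD}]\label{thm:main}
Let the data follow \eqref{eq:model}, and set
\begin{equation}
\gamma:=\frac{4}{1-p}\sqrt{\frac{d^3\log N}{N}}.
\end{equation}
With probability at least $1-N^{-3d^2}$, the following holds for all solutions of \eqref{eq:flow}
simultaneously. If $s:=\|\log(R_0^\top R(0))\|_2$ satisfies $\cos(s/2)>\gamma$, then $R(t)=R_0$ for
all
\begin{equation}\label{eq:T}
t\geq T(s):=\frac{d}{1-p}\int_0^s\frac{d\varphi}{\cos(\varphi/2)-\gamma}.
\end{equation}
In particular, this applies whenever $s\leq\pi-2\pi\sqrt\gamma$, and in that case
\begin{equation}\label{eq:Texplicit}
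T(s)\leq\frac{2d}{1-p}\left(\cosh^{-1}\left(\sec\frac s2\right)+\sqrt\gamma\right).
\end{equation}
\end{theorem}

To compare with \cite[Theorem~1.3]{OKY}, put
\[
\eta:=\left(\frac{d^3(\log N+d)}{(1-p)^2N}\right)^{1/4}.
\]
That theorem has failure probability $O(1/N)$, requires $s<\pi-O(\eta)$, and has the error term
$O(\eta)$ in place of $\sqrt\gamma$ in \eqref{eq:Texplicit}. Since $\sqrt\gamma\leq2\eta$, all three
follow from \cref{thm:main}. The basin obtained here is larger, as $\cos(s/2)>\gamma$ already holds
for $s<\pi-\pi\gamma$, and $\gamma\leq4\eta^2$.

One constant needs correcting. The convergence time is printed in \cite[(1.13)]{OKY} with the
prefactor $d/(1-p)$, while the proof in \cite[Section~5]{OKY} arrives at $2d/(1-p)$, as we do.
\Cref{prop:sharp} shows that the printed version is false and that the constant $2$ cannot be
lowered.

Replacing $y_i$ by $R_0^\top y_i$ and $R$ by $R_0^\top R$ preserves the model and the flow, so we
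take $R_0=I$ from now on.

\subsection{Organization}

\Cref{sec:pre} collects standard facts. \Cref{sec:dyn} bounds the rate of change of the largest angle
by an average of continuous functions. \Cref{sec:proof} estimates this average and proves
\cref{thm:main}. \Cref{sec:sharp}, which is not needed for the proof, explains the factor of two.

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the operator norm of a matrix, and
$\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products.

\subsection{Concentration inequalities}

We need only the following one.

\begin{theorem}[Bernstein's inequality, {\cite[Sections~2.7--2.8]{BLM}}]\label{thm:bernstein}
If $X_1,\dots,X_N$ are independent, $|X_i|\leq1$ and $\E X_i^2\leq\sigma^2$, then for $a>0$
\[
\mathrm{P}\left\{\frac1N\sum_{i=1}^N(X_i-\E X_i)\leq-a\right\}
\leq\exp\left(-\frac{Na^2}{2\sigma^2+2a/3}\right).
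\]
\end{theorem}

\subsection{Solutions of the gradient flow}

As $L$ is convex, its generalized gradient is its subdifferential, which can be computed term by term
\cite[Theorems~23.8 and~23.9]{Roc}. A solution of \eqref{eq:flow} is thus a curve
$R:[0,\infty)\to\SO(d)$, absolutely continuous on bounded intervals, such that at almost every time
\begin{equation}\label{eq:flow2}
R'=-R\,\sk(R^\top G),\qquad G=\frac1N\sum_{i=1}^N g_ix_i^\top .
\end{equation}
Here $g_i$ is a subgradient of the Euclidean norm at $r_i:=Rx_i-y_i$, which means that
\begin{equation}\label{eq:subgrad}
\langle g_i,w\rangle\geq\|r_i\|_2-\|r_i-w\|_2\quad\text{for all }w\in\mathbb{R}^d .
\end{equation}
When $r_i\neq0$, necessarily $g_i=r_i/\|r_i\|_2$.

\subsection{Rotation angles in $\SO(d)$}

\begin{definition}[Largest angle]
For $R\in\SO(d)$, let $\theta(R):=\max_{\|w\|_2=1}\angle(w,Rw)\in[0,\pi]$.
\end{definition}

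It follows that every unit vector $w$ satisfies
\begin{equation}\label{eq:angle}
\langle w,Rw\rangle\geq\cos\theta(R),\qquad\|Rw-w\|_2\leq2\sin\frac{\theta(R)}2 .
\end{equation}
By the triangle inequality for angles, $\theta$ is Lipschitz:
\begin{equation}\label{eq:lip}
|\theta(R)-\theta(Q)|\leq\max_{\|w\|_2=1}\angle(Rw,Qw)\leq\frac\pi2\|R-Q\|_2 .
\end{equation}

\begin{definition}[Planar generators]
Let $\cJ:=\{vu^\top-uv^\top\mid u,v\in\mathbb{R}^d\text{ orthonormal}\}$.
\end{definition}

Each $J\in\cJ$ is skew-symmetric, and $J^\top J=uu^\top+vv^\top$ is an orthogonal projection of rank
two. Since $\E x_ix_i^\top=I/d$, we have
\begin{equation}\label{eq:moment}
\|J\|_2=1,\qquad\E\|Jx_i\|_2^2=\frac2d .
\end{equation}

By the real normal form, $R$ rotates mutually orthogonal planes through angles in $[0,\pi]$ and fixes
their orthogonal complement. The largest of these angles is $\theta=\theta(R)$, so
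$\theta(R)=\|\log R\|_2$. The corresponding plane has an orthonormal basis $u,v$ with
$Ru=\cos\theta\,u+\sin\theta\,v$ and $Rv=-\sin\theta\,u+\cos\theta\,v$. For $J=vu^\top-uv^\top$, this
gives
\begin{equation}\label{eq:plane}
R^\top u=\cos\theta\,u-\sin\theta\,v,\qquad RJ=\cos\theta\,J-\sin\theta\,J^\top J .
\end{equation}

\section{Dynamics of the largest angle}\label{sec:dyn}

This section is deterministic. For any pair $(R,J)\in\SO(d)\times\cJ$, define
\begin{equation}\label{eq:Z}
Z_i(R,J):=
\begin{cases}
\cos\big(\theta(R)/2\big)\,\|Jx_i\|_2^2, & i\notin\cC,\\[3pt]
N\left(\|Rx_i-y_i\|_2-\left\|Rx_i-y_i-\frac1NRJx_i\right\|_2\right), & i\in\cC,
\end{cases}
\end{equation}
and let $Z:=\frac1N\sum_{i=1}^NZ_i$.

\begin{lemma}[Decrease of the largest angle]\label{lem:dyn}
Let $R(t)$ solve \eqref{eq:flow}. Then $\theta(t):=\theta(R(t))$ is absolutely continuous on bounded
intervals, and for almost every $t$ with $0<\theta(t)<\pi$ there is $J\in\cJ$ such that
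\[
\theta'(t)\leq-\tfrac12Z(R(t),J).
\]
\end{lemma}

\begin{proof}
Absolute continuity follows from \eqref{eq:lip}. Fix $t>0$ at which $0<\theta<\pi$, the derivative
$\theta'$ exists, and \eqref{eq:flow2} holds. Take $u,v,J$ as in \eqref{eq:plane} for $R=R(t)$, and
put $S:=\sk(R^\top G)$. The function $\tau\mapsto\langle u,R(\tau)u\rangle-\cos\theta(\tau)$ is
nonnegative by \eqref{eq:angle} and vanishes at $t$, so its derivative at $t$ is zero. Using
\eqref{eq:plane} and $\langle u,Su\rangle=0$, we get
\[
-\theta'\sin\theta=\langle u,R'u\rangle=-\langle R^\top u,Su\rangle=\sin\theta\,\langle v,Su\rangle .
\]
Since $\langle v,Su\rangle=\langle R^\top G,\sk(vu^\top)\rangle=\frac12\langle G,RJ\rangle$, it follows
that
\begin{equation}\label{eq:thetadot}
\theta'=-\frac1{2N}\sum_{i=1}^N\langle g_i,RJx_i\rangle .
\end{equation}

It remains to check that $\langle g_i,RJx_i\rangle\geq Z_i(R,J)$. For $i\in\cC$, this is
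\eqref{eq:subgrad} with $w=RJx_i/N$. For $i\notin\cC$, we have $r_i=Rx_i-x_i$. From
$\langle x_i,Jx_i\rangle=0$ and \eqref{eq:plane},
\begin{equation}\label{eq:inlier}
\langle r_i,RJx_i\rangle=-\langle x_i,RJx_i\rangle=\sin\theta\,\|Jx_i\|_2^2 .
\end{equation}
If $r_i=0$, this forces $Jx_i=0$, so that $\langle g_i,RJx_i\rangle=0=Z_i(R,J)$. Otherwise, divide
\eqref{eq:inlier} by $\|r_i\|_2\leq2\sin(\theta/2)$ to obtain
$\langle g_i,RJx_i\rangle\geq\cos(\theta/2)\|Jx_i\|_2^2$.
\end{proof}

\section{Proof of \cref{thm:main}: Exact recovery in finite time}\label{sec:proof}

Set $\varepsilon:=\sqrt{(d\log N)/N}$, so that $\gamma=4d\varepsilon/(1-p)$. The randomness enters
through a single estimate.

\begin{lemma}[Uniform lower bound for $Z$]\label{lem:unif}
Suppose that $\varepsilon\leq1/(4d)$. With probability at least $1-N^{-3d^2}$,
\[
Z(R,J)\geq\frac{2(1-p)}d\cos\frac{\theta(R)}2-8\varepsilon
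\quad\text{for all }(R,J)\in\SO(d)\times\cJ .
\]
\end{lemma}

We deduce the theorem now and prove the lemma in \cref{sec:mean,sec:conc}.

\begin{proof}[Proof of \cref{thm:main}]
There is nothing to prove unless $\gamma<1$, and then $\varepsilon<1/(4d)$. On the event of
\cref{lem:unif}, \cref{lem:dyn} shows that every solution satisfies
\begin{equation}\label{eq:ode}
\theta'\leq-\frac{1-p}d\left(\cos\frac\theta2-\gamma\right)
\quad\text{for almost every $t$ with }0<\theta(t)<\pi .
\end{equation}
The right side is negative when $\theta<s_*:=2\arccos\gamma$, so $\theta$ cannot cross any
subinterval of $(0,s_*)$ upward. As $\theta(0)=s<s_*$, the angle never exceeds $s$, and it stays at
zero once it gets there. Until then, \eqref{eq:ode} says that $\frac{d}{dt}T(\theta(t))\leq-1$ almost
everywhere, so $0<T(\theta(t))\leq T(s)-t$. Hence $R(t)=I$ for all $t\geq T(s)$.

Now let $s\leq\pi-2\pi\sqrt\gamma$. For $0\leq\varphi\leq s$ we have
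$\cos(\varphi/2)\geq1-s/\pi\geq2\sqrt\gamma\geq2\gamma$. Since $1/(c-\gamma)\leq1/c+2\gamma/c^2$ for
$c\geq2\gamma$,
\[
\int_0^s\frac{d\varphi}{\cos(\varphi/2)-\gamma}
\leq\int_0^s\left(\sec\frac\varphi2+2\gamma\sec^2\frac\varphi2\right)d\varphi
=2\cosh^{-1}\left(\sec\frac s2\right)+4\gamma\tan\frac s2 .
\]
The last term is at most $4\gamma/\cos(s/2)\leq2\sqrt\gamma$, which gives \eqref{eq:Texplicit}.
\end{proof}

\subsection{The bound in expectation}\label{sec:mean}

\begin{lemma}[Mean of $Z$]\label{lem:mean}
For every $(R,J)\in\SO(d)\times\cJ$,
\[
\E Z(R,J)\geq\frac{2(1-p)}d\cos\frac{\theta(R)}2-\frac1{2N}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:moment}, the $(1-p)N$ inliers contribute exactly the first term. For $i\in\cC$,
condition on $x_i$ and let $w:=R(x_i-Jx_i/N)$. As $Jx_i\perp x_i$, we have
$1\leq\|w\|_2\leq1+1/(2N^2)$. So $w$ is within $1/(2N^2)$ of the unit vector $\hat w:=w/\|w\|_2$, and
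\[
Z_i(R,J)\geq N\big(\|Rx_i-y_i\|_2-\|\hat w-y_i\|_2\big)-\frac1{2N}.
\]
The uniform point $y_i$ has the same mean distance from every unit vector. Therefore
$\E Z_i(R,J)\geq-1/(2N)$.
\end{proof}

\subsection{Proof of \cref{lem:unif} via Bernstein's inequality}\label{sec:conc}

\begin{proof}[Proof of \cref{lem:unif}]
First fix $(R,J)$. In both cases of \eqref{eq:Z} we have $|Z_i|\leq\|Jx_i\|_2\leq1$, and so
$\E Z_i^2\leq2/d$ by \eqref{eq:moment}. \Cref{thm:bernstein} and $\varepsilon\leq1/(4d)$ give
\begin{equation}\label{eq:pointwise}
\mathrm{P}\{Z-\E Z\leq-7\varepsilon\}
\leq\exp\left(-\frac{49\,d\log N}{4/d+14\varepsilon/3}\right)\leq N^{-9d^2}.
\end{equation}

Next, suppose that $R$ and $J$ each move by at most $\delta$ in operator norm, within
$\SO(d)\times\cJ$. By \eqref{eq:lip}, an inlier term $Z_i$ changes by at most $3\delta$. By the
triangle inequality, an outlier term changes by at most $N(\delta+\delta+2\delta/N)\leq3N\delta$.
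Thus $Z-\E Z$ changes by at most $6N\delta$, for every sample.

The entries of $(R,J)$ form a point of $[-1,1]^{2d^2}$. Divide this cube into $N^{6d^2}$ cells of
side $2/N^3$, and fix one point of $\SO(d)\times\cJ$ in each cell that contains one. By
\eqref{eq:pointwise} and a union bound, with probability at least $1-N^{-3d^2}$ we have
$Z-\E Z>-7\varepsilon$ at all these points. Within a cell we may take $\delta=2d/N^3$. On this event,
\cref{lem:mean} therefore yields
\[
Z(R,J)\geq\frac{2(1-p)}d\cos\frac{\theta(R)}2-7\varepsilon-\frac1{2N}-\frac{12d}{N^2}
\quad\text{for all }(R,J).
\]
Finally, $d\log N\geq1$ gives $1/N\leq\varepsilon^2$, and $\varepsilon\leq1/(4d)\leq1/8$. Hence
$1/(2N)+12d/N^2\leq\varepsilon^2/2+3\varepsilon^3\leq\varepsilon$.
\end{proof}

\section{The constant in the convergence time}\label{sec:sharp}

\begin{proposition}[Lower bound without outliers]\label{prop:sharp}
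Let $d\in\{2,3\}$ and $p=0$. For any sample, a solution of \eqref{eq:flow} with
$\theta(0)=s\in(0,\pi)$ cannot reach $I$ before time $4\cosh^{-1}(\sec(s/2))$.
\end{proposition}

\begin{proof}
In these dimensions $R$ rotates only one plane, so $\|r_i\|_2=2\sin(\theta/2)\|Jx_i\|_2$ with $J$ as
in \eqref{eq:plane}. For $0<\theta<\pi$, \eqref{eq:inlier} then gives
$\langle g_i,RJx_i\rangle=\cos(\theta/2)\|Jx_i\|_2$. By \eqref{eq:thetadot},
$-\frac12\cos(\theta/2)\leq\theta'\leq0$ at almost every such time. Reaching zero thus takes time at
least $\int_0^s2\sec(\varphi/2)\,d\varphi=4\cosh^{-1}(\sec(s/2))$.
\end{proof}

Such solutions exist from every starting point. Indeed, the right side of \eqref{eq:flow} is upper
semicontinuous on $\mathbb{R}^{d\times d}$ with nonempty compact convex values, which gives local
existence \cite[Chapter~2]{AC}. Since $RR^\top$ is conserved, solutions remain in $\SO(d)$ and extend
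to all times.

For $p=0$, fixed $s$ and $N\to\infty$, the time printed in \cite[(1.13)]{OKY} tends to
$d\cosh^{-1}(\sec(s/2))$. This contradicts \cref{prop:sharp} for both $d=2$ and $d=3$. For $d=2$, the
lower bound equals the leading term of \eqref{eq:Texplicit}, so no smaller universal constant can
replace the factor $2$ there.

\section{Conclusion}

Finite-time recovery for the LUD flow on $\SO(d)$ follows from the subgradient inequality, a
differential inequality for the largest angle, and Bernstein's inequality on a grid. The proof of
\cref{thm:main} uses the law of $x_i$ only through $\|x_i\|_2=1$ and $\E x_ix_i^\top=I/d$. The theorem
therefore holds with the same constants for every such law, including discrete ones, provided that
the corrupted $y_i$ remain uniform and independent of $x_i$.

\end{document}
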